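# One Tour for All Objectives: Oblivious Rounding for Multi-Criteria Min-ATSP

Claude

*Autonomous unpublished manuscript*

We show that the Held–Karp relaxation of the asymmetric traveling salesman problem (Min-ATSP) can be rounded without knowing the edge weights. Given a feasible solution $x$ on $n$ vertices, a deterministic polynomial-time algorithm computes one tour whose weight is at most $O(\log^{18} n)$ times the weight of $x$, simultaneously for all nonnegative weight functions that satisfy the triangle inequality.

For multi-criteria Min-ATSP with triangle inequality, this gives a polylogarithmic ratio that does not depend on the number of objectives. It holds even if the objectives form a polytope described by a linear program. We also show that a loss of $\Omega(\log n/\log\log n)$ is unavoidable, already for symmetric weights: unconditionally for the rounding, and unless $P=NP$ for polytopes of objectives.

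## 1 Multi-Criteria TSP with Many Objectives

Let $G=(V,E)$ be a complete directed graph on $n$ vertices. A *metric* is a function $w:E\to\mathbb R_+$ that satisfies the triangle inequality. It may be asymmetric and may take the value $0$. A *tour* is a Hamiltonian cycle. *Min-ATSP* asks for a lightest tour with respect to a metric, and *Min-STSP* is the symmetric special case.

In the multi-criteria setting, we have metrics $w_1,\dots,w_k$. For large $k$, there are too many trade-offs to list even approximately. The task is therefore to realize a requested trade-off: given budgets that some tour meets, find a tour that exceeds none of them by more than a factor $\rho$.

The objectives need not be listed explicitly. In *robust Min-ATSP* and *robust Min-STSP*, we are given a polytope $W$ of metrics, described as a projection of the feasible region of a linear program. We seek a tour $H$ that minimizes $\max_{w\in W}w(H)$. Every vertex of $W$ is an objective, so there can be exponentially many. For example, suppose that the travel times in a road network lie in a known polytope, the order of the customers must be fixed in advance, and the driver later takes shortest paths between them.

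A *fractional tour* is a feasible solution of the Held–Karp relaxation. This is a vector $x\in\mathbb Q_+^E$ with indegree and outdegree $1$ at every vertex such that
$$\operatorname{cap}(S):=x(\delta^+(S))=x(\delta^-(S))\ge 1\qquad\text{for all }\emptyset\ne S\subsetneq V.$$
Let $w(x)=\sum_e w(e)x_e$. A tour $H$ is an *oblivious $\rho$-rounding* of $x$ if $w(H)\le\rho\, w(x)$ for **every** metric $w$. Linear programming handles many objectives easily. Thus, an oblivious rounding removes the number of objectives from the approximation ratio.

### 1.1 Previous Work

Manthey [13] merges $k$ matchings or cycle covers into one solution and obtains deterministic ratios of order $1/k$ for multi-criteria Max-TSP. For Min-ATSP, he notes that adding up the objectives loses a factor of $k$, and he asks whether a deterministic algorithm can do better. Single-criterion Min-ATSP has since been approximated within a constant [21, 22], so adding up the objectives now gives $O(k)$.

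For constant $k$, there is a randomized $\log n+\varepsilon$ approximation for Min-ATSP [14] and a deterministic $2+\varepsilon$ approximation for Min-STSP [15]. For arbitrary $k$, the randomized rounding of Goemans et al. [9], combined with a union bound over the objectives, gives $O(\log n+\log k)$. For a polytope of objectives, this bound can be polynomial in $n$.

For *symmetric* metrics, oblivious rounding follows from known results. The recent strong thin tree theorem [17] provides a spanning tree that crosses every cut $S$ only $O(\operatorname{cap}(S))$ times. Every symmetric metric is within a factor $O(\log n)$ of a nonnegative combination of cuts [12]. Hence, doubling the tree loses $O(\log n)$ for all symmetric metrics. Our proofs do not use this.

For asymmetric metrics, there are two obstacles. First, cuts do not control weights. If $x$ is a directed cycle, then the reversed cycle crosses every cut as often as $x$ does, but it can be $n-1$ times heavier.

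Second, the edges of $x$ can be useless. Arrange $\sqrt n$ layers of $\sqrt n$ vertices cyclically, and put $x_e=1/\sqrt n$ on all edges from a layer to the next. Let $H$ be any tour in the support of $x$. Give length $1$ to the edges of $H$ and to the edges leaving the first layer, and length $0$ to the rest of the support. The shortest-path metric $w$ has $w(H)\ge n$ and $w(x)\le2\sqrt n$.

We will in fact route the edges of a tour as a multicommodity flow with capacities proportional to $x$. Related directed routing problems have polynomial lower bounds. Examples are all-or-nothing flow [4] and oblivious routing, the latter even in Eulerian graphs [6]. Polylogarithmic guarantees are known for symmetric demands [3] and for a single source in Eulerian graphs [6], but the demands of a tour are of neither kind. We know of no earlier subpolynomial bound for oblivious rounding with asymmetric metrics or for robust Min-ATSP.

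| variant | constant $k$ | oblivious rounding and polytopes: upper bound | lower bound |
|---|---|---|---|
| Min-STSP | $2+\varepsilon$ [15] | $O(\log n)$, from [12, 17] | $\Omega(\log n/\log\log n)$, **new** |
| Min-ATSP | $O(k)$ [21]; randomized $\log n+\varepsilon$ [14] | $O(\log^{18}n)$, **new** | $\Omega(\log n/\log\log n)$, **new** |

Table 1: The bounds discussed in this section. For polytopes, the lower bounds assume $P\neq NP$.

### 1.2 New Results

Every fractional tour has an oblivious $O(\log^{18}n)$-rounding, and we compute one in deterministic polynomial time (Theorem 3.3). In particular, any number of tours can be merged into one that is within a polylogarithmic factor of their average in every metric.

The same ratio follows for Min-ATSP with any number of metric budgets, for robust Min-ATSP, and for embedding a ring with minimum congestion into an arbitrary directed network (Corollary 3.4). We have not optimized the exponent. If there are only polynomially many objectives, the randomized bound above is better. Our contribution is a bound in which $k$ does not occur.

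The main tool is an inequality for potentials on fractional tours (Section 2). In Section 4, we prove the lower bounds of Table 1.

## 2 Routes and Potentials

Fix a fractional tour $x$, and let $L=\lceil\log_2n\rceil$. We assume that $n$ exceeds a suitable absolute constant.

A *flow* is a nonnegative vector $f$ on the support of $x$. We write $\partial f(v)$ for its outflow minus its inflow at $v$, and we use the same notation for multisets of edges. A multiset $A\subseteq E$ is *routable with congestion $\rho$* if there are unit flows from $u$ to $v$, one for each $(u,v)\in A$, whose sum is at most $\rho x$. In this case, the triangle inequality gives $w(A)\le\rho\,w(x)$ for every metric $w$. Since $\operatorname{cap}(S)\ge1$ for all $S$, any single edge is routable with congestion $1$.

A *demand* is a vector $b\in\mathbb R^V$ with $b(V)=0$. We use Räcke's hierarchical decomposition [18] in the polynomial-time version of Harrelson, Hildrum, and Rao [11]. Given an undirected graph with polynomially bounded integer capacities, it produces a laminar family of vertex sets. Every multicommodity demand that respects the capacities of these cuts can be routed with congestion $O(\log^2n\log\log n)$.

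**Lemma 2.1.** *We can compute in polynomial time an ordering of $V$ and a family $\mathcal L$ of at most $2n$ nonempty proper intervals of this ordering with the following property. Call a demand $b$* $\theta$-bounded *if $|b(S)|\le\theta\operatorname{cap}(S)$ for all $S\in\mathcal L$. For every $\theta$-bounded demand $b$, there is a flow $f\le\theta L^3x$ with $\partial f=b$.*

*Proof.* Apply the decomposition to the undirected capacities $\lceil n^2(x_{uv}+x_{vu})\rceil$. Each cut $S$ has capacity between $2n^2\operatorname{cap}(S)$ and $3n^2\operatorname{cap}(S)$. Let $\mathcal L$ be the laminar family, and order $V$ by a depth-first traversal of its tree.

Route $b$ in this tree, so that $|b(S)|$ units use the edge above $S$. Decomposing into leaf-to-leaf paths gives a multicommodity demand with $|b(S)|$ units across each $S\in\mathcal L$. The routing guarantee implies
$$|b(S)|\le O(\log^2n\log\log n)\,\theta\operatorname{cap}(S)\le\theta L^3\operatorname{cap}(S)$$
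for every cut $S$. The max-flow min-cut theorem yields $f$. □

We want to build the tour from edges that can each be routed with small congestion. We use the parameters
$$m=5L,\qquad B=8000\,mL,\qquad Q=13000\,L,$$
the smallest power of two $\sigma\ge4320\,mL^2$, and
$$\alpha=25600\,Lm\sigma,\qquad \varepsilon=\frac1{8Q\sigma},\qquad \beta=\frac{512L^4\cdot32mL^2B^2}{\varepsilon}.$$
Thus $\alpha=O(L^5)$ and $\beta=O(L^{15})$.

A *route* from $u$ to $v$ is a unit flow $g$ from $u$ to $v$ with $g\le\beta x$. Given lengths $\ell\ge0$ on the support of $x$, let $c(u,v)$ be the minimum of $\ell(g)=\sum_e\ell_eg_e$ over all routes from $u$ to $v$. Then $c(u,v)\le\ell(x)$.

The function $c$ satisfies the triangle inequality. Indeed, let $g$ and $g'$ be routes from $u$ to $v$ and from $v$ to $v'$. Under the capacities $\max(g,g')$, every cut separating $u$ from $v'$ has capacity at least $1$. So these capacities contain a route from $u$ to $v'$.

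In the layered example above, $c$ can be much larger than $\ell$ on most edges of $x$. The key lemma says that potentials cannot detect this. For $\pi:V\to\mathbb R$, let
$$\operatorname{var}(\pi)=\sum_{(u,v)\in E}x_{uv}\,|\pi(v)-\pi(u)|.$$

**Lemma 2.2.** *Let $\ell\ge0$. If $\pi(v)-\pi(u)\le c(u,v)$ for all $u,v\in V$, then $\operatorname{var}(\pi)\le\alpha\,\ell(x)$.*

The proof resembles the Moore bound for graphs of large girth. Consider walks from $u$ to $v$ that gain more potential than they have length. They cannot be combined into a route, so they must crowd onto some edge. By splitting them at that edge, we show inductively that a random walk is exponentially unlikely to reach a prescribed vertex by many such climbs. This is impossible for $\Theta(\log n)$ climbs, because there are too few vertices.

The difficulty is that a random walk does not climb on average, and that its climbs may occur at many different scales. We find them by comparing the walk with a random increasing function.

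For the rest of this section, suppose that $\ell$ and $\pi$ satisfy the assumption of Lemma 2.2, but $\operatorname{var}(\pi)>\alpha\,\ell(x)$. We may scale $\ell$ and $\pi$ by a common factor. The *level* of $v$ is $\lambda(v)=\lfloor\pi(v)\rfloor$. For an edge or a walk, $\Delta\pi$ and $\Delta\lambda$ denote the value at its end minus the value at its start.

### 2.1 A Markov Chain

We first construct a chain whose states are copies of vertices. Its transitions are called *links*. A link $a$ has a tail state, a head state, and a weight $p(a)>0$. It also has an associated walk in the support of $x$, possibly empty, from the vertex of its tail to the vertex of its head. The length of this walk is $\ell(a)$. Parallel links and loops are allowed.

**Lemma 2.3.** *After scaling, any two levels differ by less than $n^2$, and there are a set $\Omega$ of at most $n^2$ states, finitely many links, and an integer $d\ge2$ with the following properties.*

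1. *The links leaving any state have total weight $1$, and so do the links entering it.*
2. *The weighted walks of all links add up to a flow of at most $512L^4x$.*
3. *A random link, chosen with probability $p(a)/|\Omega|$, satisfies*
$$\Pr[\Delta\lambda(a)=d]\ge\frac1{36},\qquad \mathbb E|\Delta\lambda(a)|\le65L,\qquad \mathbb E\,\ell(a)\le\frac{64L}{\alpha}.$$

*Proof.* Since $x$ is a circulation, the edges with $\Delta\pi>0$ contribute half of $\operatorname{var}(\pi)$. Since $x(E)=n$, those with $0<\Delta\pi<\operatorname{var}(\pi)/(4n)$ contribute at most a quarter. All potential differences are at most $\ell(x)<\operatorname{var}(\pi)$. So one of at most $2L$ classes $\{e:r\le\Delta\pi(e)<2r\}$ contributes at least $\operatorname{var}(\pi)/(8L)$. Call this class $R$, and scale so that $r=4$. Then
$$4\le\ell(x)<\operatorname{var}(\pi)\le64L\,x(R).\tag{1}$$
In particular, levels differ by at most $64Ln+1<n^2$. By (1), we can choose $K\in[128L^4,256L^4]$ such that $M=Kx(R)$ is an integer.

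Let $\mu^-(v)$ and $\mu^+(v)$ be the total values of $Kx$ on the edges of $R$ with tail $v$ and with head $v$, respectively. Round down the prefix sums of these vectors along the ordering of Lemma 2.1. This gives nonnegative integer vectors $\nu^-$ and $\nu^+$, each of total $M$. The error on any interval is less than $1$. By Lemma 2.1, there are flows $f^-,f^+\le L^3x$ with $\partial f^-=\nu^--\mu^-$ and $\partial f^+=\mu^+-\nu^+$.

Decompose $f^-$ into paths, discard cycles, and add empty walks for the mass that does not move. We obtain weighted walks that start according to $\nu^-$ and end according to $\mu^-$. Do the same for $f^+$. Splitting weights proportionally, concatenate the walks of $f^-$, the edges of $R$ with weights $Kx$, and the walks of $f^+$. The resulting *forward walks* lead from $\nu^-$ to $\nu^+$. They add up to a flow $f\le2Kx$.

The flow $2Kx-f$ has net outflow $\nu^+-\nu^-$. In the same way, it yields *return walks* from $\nu^+$ to $\nu^-$.

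Let $\Omega$ contain $\nu^-(v)+\nu^+(v)$ copies of each vertex $v$. Then $|\Omega|=2M\le n^2$. Turn each forward or return walk into links by dividing its weight evenly among all pairs of copies of its endpoints. Property 1 holds. The total flow is at most $2Kx$, which gives Property 2. Together with (1), it also gives
$$\mathbb E|\Delta\pi(a)|\le\frac{\operatorname{var}(\pi)}{x(R)}\le64L\qquad\text{and}\qquad\mathbb E\,\ell(a)\le\frac{\ell(x)}{x(R)}\le\frac{64L}\alpha .$$
The bound on $\mathbb E|\Delta\lambda|$ follows from $|\Delta\lambda|\le|\Delta\pi|+1$.

For each forward walk, add up $|\Delta\pi|$ of its first part and of its last part. The weighted total of these numbers is at most $2L^3\operatorname{var}(\pi)\le M$. So the number is at most $2$ for forward walks of total weight at least $M/2$. These walks have $2\le\Delta\pi<10$, and hence $\Delta\lambda\in\{2,\dots,10\}$. One of these nine values has weight at least $M/18=|\Omega|/36$. We call it $d$. □

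A *trail* is a sequence of consecutive links. Its weight is the product of their weights. An empty trail consists of one state and has weight $1$. When we count the visits of a trail to a level, we count all its states, including the first and the last, with multiplicity.

- A *step* is a link $a$ with $\Delta\lambda(a)=d$ and $\ell(a)\le1/(2m)$. Its *value* is $p(a)$.
- A *landing* is a trail of at most $4n^2$ links with three properties. Its *lift* $h=\Delta\lambda+d$ is nonnegative. Its length is at most $(h+1)/(2m)$. It visits the level of its first state and the level of its last state at most $B$ times each. The *value* of a landing is its weight divided by $h+1$.
- A *staircase of order $j$* is a trail together with a division into $j$ steps and $j-1$ landings that alternate. Its *value* is the product of the values of its pieces.

Let $F_j(u,v)$ be the total value of all staircases of order $j$ from state $u$ to state $v$. The lifts of such a staircase add up to
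$$\operatorname{gap}(u,v):=\lambda(v)-\lambda(u)-d.$$
For $j\le m$, its length is therefore at most
$$\frac{j+\operatorname{gap}(u,v)+j-1}{2m}\le\operatorname{gap}(u,v)+1<\pi(v)-\pi(u)\le c(u,v).\tag{2}$$
The strict inequality uses $d\ge2$.

### 2.2 There Are Few Staircases

**Lemma 2.4.** *For $1\le j\le m$ and all states $u,v$ with $\operatorname{gap}(u,v)\ge0$, we have*
$$F_j(u,v)\le\frac{\varepsilon^j}{\operatorname{gap}(u,v)+1}.$$

*Proof.* We need two facts. First, fix a state $s$ and a level $z$. The trails that start at $s$, end on level $z$, and visit level $z$ at most $B$ times have total weight at most $B$. This is because the trails with exactly $i$ visits describe disjoint events of the Markov chain started at $s$. By Property 1, reversing all links also gives a Markov chain. So the same bound holds for such trails that start on level $z$ and end at $s$.

Second, for every integer $0\le g<n^2$,
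$$\sum_{h=0}^{g}\frac1{(h+1)(g-h+1)}=\frac2{g+2}\sum_{i=1}^{g+1}\frac1i\le\frac{4L}{g+1}.\tag{3}$$

We use induction on $j$. The argument for $j=1$ needs no hypothesis. Let $g=\operatorname{gap}(u,v)$, and fix a link $a$. We bound the total value of the staircases of order $j$ from $u$ to $v$, counting each once for every occurrence of $a$.

*Occurrences in the $s$-th landing.* The staircase splits into five parts: a staircase of order $s$ from $u$ to some $u'$, a trail from $u'$ to the tail of $a$, the link $a$, a trail from the head of $a$ to some $v'$, and a staircase of order $j-s$ from $v'$ to $v$.

Let $g_1=\operatorname{gap}(u,u')$ and $g_2=\operatorname{gap}(v',v)$, and let $h$ be the lift of the landing. Then $g_1+h+g_2=g$, and these numbers determine the levels of $u'$ and $v'$. We bound the two staircases by the induction hypothesis. We then sum over the two trails, including the choice of $u'$ and $v'$, by the first fact. Applying (3) twice, we see that the contribution is at most
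$$p(a)\,B^2\varepsilon^j\sum_{g_1+h+g_2=g}\frac1{(g_1+1)(h+1)(g_2+1)}\le p(a)\,\frac{(4LB)^2\varepsilon^j}{g+1}.$$

*Occurrences as the $s$-th step.* The lifts before $a$ add up to $g'=\lambda(\text{tail of }a)-\lambda(u)$, and those after $a$ add up to $g''=g-g'$. If $s>1$, the part before $a$ is a staircase of order $s-1$ followed by a landing. By the induction hypothesis and the two facts, all such parts have total value at most $4LB\varepsilon^{s-1}/(g'+1)$. The bound also holds for $s=1$, where this part is empty and $g'=0$.

Likewise, the parts after $a$ have total value at most $4LB\varepsilon^{j-s}/(g''+1)$. Since $(g'+1)(g''+1)\ge g+1$, the contribution is at most $p(a)(4LB)^2\varepsilon^{j-1}/(g+1)$.

A staircase has fewer than $2m$ pieces, and $\varepsilon\le1$. So the total for $a$ is at most
$$p(a)\cdot\frac{32mL^2B^2\,\varepsilon^{j-1}}{g+1}.$$
Now send along each staircase an amount of flow equal to its value. This gives a flow of value $F_j(u,v)$ from the vertex of $u$ to the vertex of $v$. By Property 2 and the choice of $\beta$, it is at most $\beta x\cdot\varepsilon^j/(g+1)$.

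If $F_j(u,v)>\varepsilon^j/(g+1)$, then dividing this flow by $F_j(u,v)$ gives a route. By (2), the route has length less than $c(u,v)$. This is a contradiction. □

### 2.3 There Are Many Staircases

**Lemma 2.5.** *There are states $u,v$ with $F_m(u,v)>\varepsilon^m$.*

*Proof.* Let $T=2^{2L}$, so that $n^2\le T<4n^2$. Run the chain for $T$ transitions from a uniformly random state, and let $a_1,\dots,a_T$ be the links used. By Property 1, each $a_i$ is distributed as in Property 3.

**Good indices.** Call $i$ *good* if $\Delta\lambda(a_i)=d$ and, for all $1\le t\le T-i+1$,
$$\sum_{j=i}^{i+t-1}|\Delta\lambda(a_j)|\le Qt\qquad\text{and}\qquad\sum_{j=i}^{i+t-1}\ell(a_j)\le\frac t{2m\sigma}.\tag{4}$$
We use the maximal inequality of Hardy and Littlewood [10]. In a nonnegative sequence with sum $\Sigma$, at most $\Sigma/\eta$ indices begin an interval of average greater than $\eta$. (Cover these indices greedily from the left by disjoint such intervals.)

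By Property 3, each condition in (4) therefore fails for at most $T/200$ indices in expectation. The expected number of good indices is at least $T/36-T/100\ge T/60$. Hence, with probability at least $1/120$, there are at least $T/120$ good indices. Fix such a run, and let $z_i$ be the level of the tail of $a_i$.

**Choosing a window.** A *window* is a set $\{jt+1,\dots,(j+1)t\}\subseteq\{1,\dots,T\}$ whose size $t$ is a power of two. An index $i$ *touches* the level $z$ if the tail of $a_i$ has level $z$ or its head has level $z+d$. Let $t_z$ be the number of indices that touch $z$. There are at most $n$ levels, and $\sum_zt_z\le2T$.

A *$z$-cell* is a maximal window in which at most $B$ indices touch $z$. For each $z$, these cells partition $\{1,\dots,T\}$. Unless it is the whole range, a $z$-cell is one half of a window in which more than $B$ indices touch $z$. There are at most $t_z/B$ such windows for each of $2L$ sizes. So the total number of cells, summed over all levels, is at most $n+8LT/B$.

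Assign each good index $i$ to the $z_i$-cell that contains it. For every level, discard the indices assigned to cells that receive fewer than $2m$ indices of that level. We lose at most $2m(n+8LT/B)\le T/240$ indices, so at least $T/240$ remain.

There are at most $3L$ window sizes. By averaging, there is a window $J$, say of size $N$, that is the assigned cell of at least $N/(720L)$ remaining indices. Let $I$ be the set of all these indices, and let $Z=\{z_i:i\in I\}$. Then
$$N\le720L\,|I|\qquad\text{and}\qquad|Z|\le\frac{|I|}{2m},\tag{5}$$
and each $z\in Z$ is touched by at most $B$ indices of $J$. For $i\in I$, let $r(i)\in\{1,\dots,|Z|\}$ be the rank of $z_i$ in $Z$, in increasing order.

**A random increasing function.** For every power of two $t$ with $\sigma\le t\le N$ and every multiple $y$ of $t$ in $J$, draw $\xi_{t,y}$ uniformly and independently from $\{1,\dots,t/\sigma\}$. Let $\tau(i)$ be the sum of all $\xi_{t,y}$ with $y\le i$. Each $t$ contributes at most $N/\sigma$, so $0\le\tau(i)\le3LN/\sigma$.

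By (5) and the choice of $\sigma$, the function $r-\tau$ takes at most $|Z|+3LN/\sigma\le|I|/m$ values on $I$. So there are always indices $i_1<\dots<i_m$ in $I$ on which it is constant. We call such a tuple *aligned*.

Fix a tuple, and let $\Delta_s=i_{s+1}-i_s$. The tuple is aligned if and only if each of the independent increments $\tau(i_{s+1})-\tau(i_s)$ takes a prescribed value. If $\Delta_s\ge\sigma$, let $t$ be the largest power of two with $t\le\Delta_s$. The increment contains a summand $\xi_{t,y}$, so it takes the prescribed value with probability at most $\sigma/t\le2\sigma/\Delta_s$. If $\Delta_s<\sigma$, the bound $2\sigma/\Delta_s$ is trivial. Let $\mathcal A$ be the set of tuples that are aligned with positive probability. The union bound gives
$$1\le\sum_{\mathcal A}\ \prod_{s=1}^{m-1}\frac{2\sigma}{\Delta_s}.\tag{6}$$

**Aligned tuples give staircases.** Consider a tuple in $\mathcal A$. By (4), the links $a_{i_1},\dots,a_{i_m}$ are steps. We claim that the trail strictly between $a_{i_s}$ and $a_{i_{s+1}}$ is a landing.

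Its lift is $h_s=z_{i_{s+1}}-z_{i_s}$. Every multiple of $\sigma$ in $(i_s,i_{s+1}]$ adds at least $1$ to $\tau$ if $N\ge\sigma$. So alignment implies $r(i_{s+1})-r(i_s)\ge\lfloor\Delta_s/\sigma\rfloor\ge0$, and this also holds if $N<\sigma$. Since levels are integers, $h_s\ge\lfloor\Delta_s/\sigma\rfloor$. Hence $h_s\ge0$ and $\Delta_s\le\sigma(h_s+1)$. By (4), the trail has length at most $(h_s+1)/(2m)$.

Each visit of the trail to its first level $z_{i_s}+d$ is the head of a link whose index lies in $J$ and touches $z_{i_s}$. Each visit to its last level $z_{i_{s+1}}$ is the tail of a link whose index lies in $J$ and touches $z_{i_{s+1}}$. So there are at most $B$ visits of each kind, and the claim follows.

By (4), we also have $h_s+1\le2Q\Delta_s$. Thus $2\sigma/\Delta_s\le4Q\sigma/(h_s+1)$, and (6) gives
$$\sum_{\mathcal A}\ \prod_{s=1}^{m-1}\frac1{h_s+1}\ge(4Q\sigma)^{-m}=(2\varepsilon)^m.$$

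**Averaging over runs.** A fixed staircase occurs at a given position of the run with probability at most its weight divided by $|\Omega|$. Taking expectations, we obtain
$$\frac T{|\Omega|}\sum_{u,v\in\Omega}F_m(u,v)\ge\frac{(2\varepsilon)^m}{120}.$$
Since $2^m\ge n^5$ and $T|\Omega|\le4n^4$, some pair satisfies $F_m(u,v)\ge\varepsilon^m n/480>\varepsilon^m$. □

Lemmas 2.4 and 2.5 contradict each other. This proves Lemma 2.2.

## 3 Min-ATSP

As in Asadpour et al. [2], we first find a spanning tree and then balance its degrees. We build the tree by repeatedly halving a set of representatives, as in Frieze et al. [8]. We balance it by repeatedly correcting a residual demand that is measured on $\mathcal L$, an idea used for maximum flows by Sherman [20]. Lemma 2.2 allows us to do both with edges that have routes.

For a demand $b$, call $v$ a *source* if $b(v)>0$ and a *sink* if $b(v)<0$. A *plan* for $b$ is a vector $y\ge0$ on the source–sink pairs with $\partial y=b$.

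**Lemma 3.1.** *Let $b$ be a $\theta$-bounded integer demand, and let $\mu=\alpha\theta L^3$. We can compute in polynomial time a plan $y$ for $b$ and routes $g^{uv}$ with $\sum_{u,v}y_{uv}g^{uv}\le\mu x$.*

*Proof.* Use the variables $y_{uv}$ and $f^{uv}=y_{uv}g^{uv}$. We require that $y$ is a plan and that $f^{uv}$ is a flow of value $y_{uv}$ from $u$ to $v$ with $f^{uv}\le\beta y_{uv}x$. These constraints are linear. So it suffices to show that they have a solution with $\sum f^{uv}\le\mu x$.

If they do not, the separation theorem gives lengths $\ell\ge0$ such that every solution has total length greater than $\mu\,\ell(x)$. This means that every plan has cost greater than $\mu\,\ell(x)$ with respect to $c$. Since $c$ satisfies the triangle inequality, the cheapest plan is also a cheapest transshipment. By duality, there is a $\pi$ with $\pi(v)-\pi(u)\le c(u,v)$ for all $u,v$ and
$$-\sum_vb(v)\pi(v)>\mu\,\ell(x).$$
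Let $f\le\theta L^3x$ be the flow from Lemma 2.1. By Lemma 2.2, the left-hand side is
$$\sum_ef_e\,\Delta\pi(e)\le\theta L^3\operatorname{var}(\pi)\le\mu\,\ell(x),$$
a contradiction. □

Since no route puts more than $\beta x_e$ on any edge $e$, we can round the plan independently. The rounded plan does not meet the demand exactly, but the error is small.

**Lemma 3.2.** *Let $b\neq0$ be a $\theta$-bounded integer demand with $\theta\ge1$ and $\|b\|_1\le2n$. Let $\mu=\alpha\theta L^3$. We can compute in deterministic polynomial time a multiset $A=\mathrm{Dispatch}(b,\theta)$ of edges from sources to sinks, with exactly $b(u)$ edges leaving each source $u$, such that $A$ and $b'=b-\partial A$ satisfy the following.*

1. *$A$ is routable with congestion $2\mu+3\beta L$.*
2. *$\|b'\|_1\le\frac34\|b\|_1$.*
3. *$b'$ is $5\sqrt{\mu L}$-bounded.*

*Proof.* Take the plan and the routes from Lemma 3.1. Each of the $b(u)$ units at a source $u$ independently chooses a sink $v$ with probability $y_{uv}/b(u)$ and adds $(u,v)$ to $A$. Then $\mathbb E\,b'=0$. The vector $b'$ vanishes outside the sinks, and its variance at a sink $v$ is at most $|b(v)|$. So $\mathbb E\|b'\|_2^2\le\|b\|_1/2$.

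For $e$ in the support of $x$, let $Y_e$ be the total flow of the chosen routes on $e$, divided by $\beta x_e$. This is a sum of independent variables in $[0,1]$ with mean at most $\mu/\beta$. Hence $\mathbb E\,2^{Y_e}\le2^{2\mu/\beta}$.

For $S\in\mathcal L$, the number $\partial A(S)$ is a sum of independent variables $X_i\in\{-1,0,1\}$. A route whose ends are separated by $S$ sends at least one unit across the cut. Thus $\sum_i\mathbb E|X_i|\le2\mu\operatorname{cap}(S)$. Let $t=\sqrt{L/\mu}\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E\,e^{\pm tb'(S)}\le e^{2L\operatorname{cap}(S)}$.

Therefore,
$$\Phi=\frac{4\|b'\|_2^2}{3\|b\|_1}+\sum_e2^{Y_e-2\mu/\beta-3L}+\sum_{S\in\mathcal L}\sum_\pm e^{\pm tb'(S)-5L\operatorname{cap}(S)}$$
has expectation at most $\frac23+(n^2+4n)/n^3<\frac34$. Any outcome with $\Phi<1$ has all three properties. For the second, note that $\|b'\|_1\le\|b'\|_2^2$ because $b'$ is integral.

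We find such an outcome by the method of conditional expectations [19]. The first term of $\Phi$ is quadratic in the choices, and every other term is a product over the independent choices. So all conditional expectations can be computed in polynomial time within an additive error of $1/(16n)$. This suffices because there are at most $n$ choices. □

---

$H\leftarrow$ Oblivious-Round$(x)$

**input:** fractional tour $x$

**output:** oblivious $O(\log^{18}n)$-rounding $H$ of $x$

1. compute the ordering and $\mathcal L$ of Lemma 2.1; set $A\leftarrow\emptyset$ and $U\leftarrow V$
2. **while** $|U|>1$ **do**
   - let $b$ be $+1$ and $-1$ alternately on the first $2\lfloor|U|/2\rfloor$ vertices of $U$, and $0$ elsewhere
   - add $\mathrm{Dispatch}(b,1)$ to $A$, and remove the sources of $b$ from $U$
3. **while** $\partial A\ne0$ **do** add $\mathrm{Dispatch}(-\partial A,\,25\alpha L^4)$ to $A$
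4. shortcut an Euler tour of $A$ to a tour $H$

Algorithm 1: Oblivious rounding for Min-ATSP.

---

**Theorem 3.3.** *For every fractional tour $x$ on $n$ vertices, we can compute in deterministic polynomial time a tour $H$ that is routable in $x$ with congestion $O(\log^{18}n)$. In particular, $w(H)\le O(\log^{18}n)\cdot w(x)$ for every metric $w$.*

*Proof.* Every tour is routable with congestion $n$, which settles the case of bounded $n$. Otherwise, we run Algorithm 1. Let $\theta^*=25\alpha L^4$.

The demands in Line 2 are $1$-bounded because the sets of $\mathcal L$ are intervals. There are $L$ iterations. Every vertex removed from $U$ gets one edge to a vertex that stays in $U$. So after Line 2, the set $A$ is a spanning tree and $\|\partial A\|_1\le2n$.

By Lemma 3.2, each of these iterations adds a $(1+5\sqrt\alpha L^2)$-bounded demand to $\partial A$. Since $L(1+5\sqrt\alpha L^2)\le\theta^*$, the demand $-\partial A$ is $\theta^*$-bounded when Line 3 starts.

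An iteration of Line 3 replaces $b=-\partial A$ by $b'$. Here $\mu=25\alpha^2L^7$, so $5\sqrt{\mu L}=\theta^*$. Thus the demand stays $\theta^*$-bounded, while its norm shrinks by a factor of at least $3/4$. It is integral, so it vanishes after $O(L)$ iterations. Then $A$ is connected and Eulerian.

Each of the $O(L)$ calls of Dispatch adds congestion $O(\alpha^2L^7+\beta L)=O(L^{17})$. Finally, every edge of $H$ replaces a segment of the Euler tour, and the flows of that segment add up to a unit flow for this edge. So shortcutting does not increase the congestion. □

**Corollary 3.4.** *For some $\rho=O(\log^{18}n)$, each of the following can be done in deterministic time polynomial in the input size.*

1. *Given any number of metrics $w_i$ and budgets $b_i$, find a tour $H$ with $w_i(H)\le\rho b_i$ for all $i$, or establish that no tour meets the budgets.*
2. *Given tours $H_1,\dots,H_k$, find a tour $H$ with $w(H)\le\frac\rho k\sum_iw(H_i)$ for every metric $w$.*
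3. *Approximate robust Min-ATSP within $\rho$.*
4. *Given a strongly connected directed network with positive capacities and $n$ terminals, find a cyclic order of the terminals and a fractional unit flow from each terminal to the next, with congestion at most $\rho$ times the optimum over all orders.*

*Proof.* For Item 2, round the average of the tours. For the other items, relax the tour to a fractional tour $x$, solve the resulting linear program, and round $x$. In Item 3, the constraints $w(x)\le t$ for $w\in W$ are separated by linear optimization over $W$. In Item 4, the program routes $x_{uv}$ units from $u$ to $v$ in the network, and we compose this routing with the routing of $H$ in $x$. □

## 4 Lower Bounds for Min-STSP

Both lower bounds use only symmetric metrics, so they also apply to Min-ATSP. They rest on graphs of large girth, a standard source of lower bounds for undirected routing (see, e.g., [1]). The next lemma turns any tour of such a graph into a distribution over a set of spanning trees.

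**Lemma 4.1.** *For integers $q,g\ge2$, we can construct in time $q^{O(g)}$ spanning trees $T_1,\dots,T_q$ on a common set of $N$ vertices, where $2g<N\le q^{O(g)}$, with the following property. For every tour $C$ on these vertices, there is a probability distribution $P$ on $\{1,\dots,q\}$ such that, for every $X\subseteq\{1,\dots,q\}$, some symmetric metric $w$ satisfies*
$$w(C)\ge P(X)\qquad\text{and}\qquad w(T_a)\le\frac1g+P(\{a\}\cap X)\quad\text{for all }a.$$

*Proof.* We build a graph of large girth greedily, in the spirit of Erdős and Sachs [7]. Start with $N_0=2(4q)^{2g}$ isolated vertices. As long as possible, join two vertices of degree less than $4q$ whose distance is at least $2g$. The girth remains greater than $2g$.

In the end, the vertices of degree less than $4q$ have pairwise distance less than $2g$. So there are at most $N_0/2$ of them, and the graph has at least $qN_0$ edges. Take a minimal set of $N\ge2$ vertices that spans at least $q(N-1)$ edges. By the theorem of Nash-Williams [16], any $q(N-1)$ of these edges decompose into $q$ spanning trees. Their union $G'$ contains a cycle, so $N>2g$.

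Let $C$ be a tour. The ends of an edge of $C$ are joined in $G'$ by at most one path with at most $g$ edges. If this path exists, mark one of its edges, and label the edge of $C$ with the index of the tree containing the marked edge. Otherwise, label it arbitrarily. Let $P(a)$ be the fraction of the edges of $C$ with label $a$.

Given $X$, assign length $1/N$ to the marked edges of the trees $T_a$ with $a\in X$, and length $1/(gN)$ to all other edges of $G'$. Let $w$ be the shortest-path metric. Every edge of $C$ with a label in $X$ has weight at least $1/N$, because a path between its ends either uses its marked edge or has more than $g$ edges. Each $T_a$ contains at most $P(a)N$ marked edges. Both inequalities follow. □

Let $C_a$ be a tour obtained by doubling $T_a$ and taking shortcuts. Then $w(C_a)\le2w(T_a)$ for every symmetric metric $w$.

**Theorem 4.2.** *For infinitely many $n$, there is an average $x$ of tours on $n$ vertices such that every tour $H$ has a symmetric metric $w$ with $w(H)\ge1$ and $w(x)=O(\log\log n/\log n)$.*

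*Proof.* Apply Lemma 4.1 with $q=g$, so that $n=N\le g^{O(g)}$. Let $x$ be the average of $C_1,\dots,C_q$. For any tour $H$, the metric for $X=\{1,\dots,q\}$ has $w(H)\ge1$ and $w(x)\le4/g$. □

For hardness, we use the low-error PCP theorem of Dinur et al. [5] in the following form. There is a constant $D$ such that, for $2^{-\sqrt{\log s}}\le\delta\le1/2$, a Boolean formula of size $s$ can be transformed in polynomial time into a system of constraints. Each constraint involves at most $D$ variables over an alphabet of size at most $\delta^{-D}$. If the formula is satisfiable, then so is the system. Otherwise, no assignment satisfies more than a $\delta$ fraction of the constraints.

**Theorem 4.3.** *There is a constant $\gamma>0$ such that approximating robust Min-STSP within $\gamma\log n/\log\log n$ is NP-hard.*

*Proof.* Let $g=\lceil\log s/\log\log s\rceil$ and $\delta=g^{-2D-1}$. We may assume that every constraint can be satisfied on its own. List its satisfying assignments as $a=1,\dots,q$, with repetitions if necessary, where $q=g^{O(1)}$.

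For each constraint $j$, take a copy $V_j$ of the vertex set of Lemma 4.1 and fix a root in it. Let $V$ be the disjoint union of the copies. Then $n=s^{O(1)}$. We extend any metric on $V_j$ to $V$ by placing all other vertices at the root.

For each variable $y$ and each constraint $j$ containing it, let $w_{y,j}$ range over the symmetric metrics on $V_j$. The polytope $W$ consists of all sums $\sum_{y,j}w_{y,j}$ for which
$$\sum_y\ \max_{z}\ \sum_{j\ni y}\ \max\{w_{y,j}(T_a):a\text{ gives }y\text{ the value }z\}\le1.\tag{7}$$
An empty maximum is $0$. With auxiliary variables for the maxima, this is a linear description of polynomial size.

Suppose that the system has a satisfying assignment, and let $a_j$ be its restriction to constraint $j$. Visit the copies one after the other, following $C_{a_j}$ in $V_j$ from its root. By (7), this tour has weight at most $2$ for every $w\in W$.

Conversely, suppose that a tour $H$ has $w(H)<g/(6D)$ for all $w\in W$. Let $P_j$ be the distribution that Lemma 4.1 gives for the cyclic order induced by $H$ on $V_j$. For each variable $y$, we build a list $Z_y$ of values, starting from the empty list. Repeat the following round as long as possible.

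- Choose a constraint $j\ni y$ such that the set $X$ of its assignments that give $y$ a value outside $Z_y$ has $P_j(X)>1/(2D)$.
- Record the metric of Lemma 4.1 for $X$.
- Add to $Z_y$ all values that $y$ takes with probability at least $1/g$ under $P_j$.

Suppose that this runs for $g$ rounds. By the triangle inequality, the sum of the recorded metrics gives $H$ weight at least $g/(2D)$. Now consider the left-hand side of (7) for this sum and a fixed value $z$. Every round contributes $1/g$, plus the probability of $z$ if $z$ is not yet in $Z_y$. This second term is less than $1/g$ in all rounds but at most one. So the left-hand side is at most $3$, and one third of the sum belongs to $W$. This contradicts the assumption on $H$.

Thus the process stops with $|Z_y|\le g^2$. By the union bound, every constraint has a satisfying assignment whose values all lie in the lists. A random choice from the lists satisfies an expected fraction of at least $g^{-2D}>\delta$ of the constraints. Hence the formula is satisfiable.

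So it is NP-hard to distinguish optimum at most $2$ from optimum at least $g/(6D)$, and $g=\Omega(\log n/\log\log n)$. □

## 5 Open Problems

The best factor for oblivious rounding lies between $\Omega(\log n/\log\log n)$ and $O(\log^{18}n)$. Can $O(\log n)$ be achieved for asymmetric metrics, as it can for symmetric ones?

Our algorithm protects all metrics even if only $k$ of them matter. Can routes be used to obtain a ratio polynomial in $\log\log k$ for Min-ATSP with $k$ listed objectives, in time polynomial in $n$ and $k$?

Finally, our proof uses that $x$ is a circulation. Does every fractional Hamiltonian path with given endpoints have a polylogarithmic oblivious rounding?
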